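\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Orth}{\mathrm{Orth}}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}

\title{\bf When Does Orthogonalization Help in Private Deep Learning?
Minimax-Optimal Training via Truncated Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax rate of differentially private
nonconvex optimization for large models whose loss is smooth in a matrix norm, the
setting of the Muon optimizer. The rate depends on the layer width $m$ and only
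logarithmically on the number of parameters. Under Schatten-$p$ smoothness,
$2<p\le\infty$, the smallest achievable Frobenius norm of the gradient is
$(\sqrt m/n\varepsilon)^{(p-2)/(2p-2)}$ for bounded gradients and
$(\sqrt m/n\varepsilon)^{(p-2)/(3p-4)}$ for bounded variance. The lower bounds hold
against every $(\varepsilon,\delta)$-private algorithm, with no restriction on running
time or on access to the data. The upper bounds are attained by Truncated DP-Muon, which
sums $t$ noisy gradients until their $t$-th singular value clears the noise and then
orthogonalizes the top $t$ directions. An entire nonconvex run thus costs as much privacy
as estimating one gradient. For $2<p<4$, DP-SGD needs polynomially more data, whereas for
the spectral norm and bounded gradients it is already optimal. For individually smooth
losses whose variance is not too small, we also obtain the minimax rate in the dual norm,
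including the large-sample regime.
\end{abstract}

\section{Introduction}

Muon \citep{jordan} replaces the update of each weight matrix by its polar factor. This is
a step along a linear minimization oracle (LMO) for the spectral norm \citep{pethick}, and
it is designed for losses that are smooth in that norm. \citet{gaponov} studied such steps
under differential privacy (DP). They bound the dual norm of the gradient by
$(\E\|Z\|_\star/n\varepsilon)^{1/2}$ plus a clipping floor, where $n$ is the number of
examples and $Z$ is a standard Gaussian in parameter space. For a network of width $m$
with $d=mr$ parameters, $\E\|Z\|_\star$ is of order $r\sqrt m$. With $250$ square layers
of width $4096$, this exceeds $6\cdot10^7$, and for smaller values of $n\varepsilon$ the
bound says nothing.

Two questions follow. What is the best accuracy that \emph{any} private method can reach in
this geometry? And does reaching it require anything beyond DP-SGD? Questions of the first
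kind have been hard to answer for nonconvex losses. In Euclidean geometry, the rate
$(\sqrt d/n\varepsilon)^{2/3}$ \citep{arora,tran} is slower than the rate
$\sqrt d/n\varepsilon$ of estimating one gradient, because a run estimates many gradients
and pays for each of them. We show that this gap closes in matrix geometries.

\paragraph{Key observation: a step of higher rank pays for its own privacy.}
Let $\psi(t)$ be the norm of a matrix with $t$ singular values equal to one and the rest
zero. Suppose that the loss is $L$-smooth and that its gradient has $t$ singular values of
size $\theta/\sqrt t$. A sum of $t$ noisy gradients, each with noise of operator norm below
$\theta/4$, is enough to find a good direction of rank $t$. An orthogonalized step in that
direction gives
\begin{equation}\label{eq:key}
\frac{\text{decrease of the loss}}{\text{noisy gradients used}}
\ \gtrsim\ \frac{\theta^2t/(L\psi(t)^2)}{t}=\frac{\theta^2}{L\psi(t)^2}.
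\end{equation}
This ratio is smallest at the largest rank in use. Smoothness also limits that rank: beyond
some $s$, a single step would gain more than the initial gap $\Phi_0$. The whole run
therefore uses $\mathcal O(s)$ noisy gradients. This is the cost of estimating \emph{one}
gradient of rank $s$, which no private algorithm can avoid.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \textbf{The minimax rate for large models.} We give an algorithm
(Theorem~\ref{thm:upper}) and a lower bound against all private algorithms
(Theorem~\ref{thm:lower}). They match up to logarithms for a class of unitarily invariant
norms that contains every Schatten norm with $p>2$ (Corollary~\ref{cor:rates}). The hard
instances are convex, so nonconvexity costs only logarithms here. The result holds under the
smoothness and centered-variance assumptions of \citet{gaponov}, and also under bounded
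gradients.
\item \textbf{The minimax rate in the dual norm.} The threshold
$n\varepsilon\approx\E\|Z\|_\star$ for reducing the dual norm is unavoidable. If the
individual losses are smooth and the variance is not too small, we determine the dual-norm
rate on both sides of the threshold (Theorem~\ref{thm:dual}).
\item \textbf{When DP-SGD suffices.} For the spectral norm and bounded gradients, DP-SGD
attains the minimax rate. For Schatten norms with $2<p<4$, its sample complexity grows
polynomially with the number of layers, while that of Truncated DP-Muon grows
polylogarithmically (Section~\ref{sec:sgd}).
\end{itemize}
We do not settle the Euclidean case $p=2$ with bounded gradients.

\paragraph{Closest work.}
Besides \citet{gaponov}, private Muon is analyzed by \citet{kim}, who treat finite
Newton--Schulz iterations and their bias, and by \citet{bhusal}, who average gradients
before clipping. \citet{shanmugam} give a signal-to-noise condition under which one
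orthogonalization recovers useful directions. Our algorithm enforces a condition of this
kind at every step by choosing the rank. To our knowledge, none of these works gives a lower
bound for general private algorithms.

\section{Setup and Algorithm}\label{sec:setup}

We minimize $f=\frac1n\sum_{i=1}^nf_i$, with differentiable $f_i$, over
$\mathcal X=(\mathbb R^{m\times m'})^\ell$. There are $\ell$ layers, and $m\ge m'$. Put
\[
r:=\ell m',\qquad d:=mr,\qquad \Lambda:=1+\ln r .
\]
We view $x\in\mathcal X$ as a block-diagonal matrix with singular values
$\sv_1(x)\ge\dots\ge\sv_r(x)$. We write $\|x\|_2$ for its Frobenius norm and
$\|x\|_\op=\sv_1(x)$. If $x=\sum_j\sv_ju_jv_j^\top$ is assembled from layerwise singular
value decompositions, then $\Orth_t(x):=\sum_{j\le t}u_jv_j^\top\in\mathcal X$. Muon uses
$\Orth_r$.

The norm $\|x\|$ is a norm of the vector of singular values that is invariant under
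permutations and sign changes, and $\|\cdot\|_\star$ is its dual. Let
$\psi(t):=\|\Orth_t(x)\|$, which does not depend on $x$ and is nondecreasing in $t$. We
assume that
\[
\psi(1)=1\qquad\text{and}\qquad \psi(t)/\sqrt t\ \text{ is nonincreasing}.
\]
The Schatten-$p$ norm with $p\ge2$ qualifies, with $\psi(t)=t^{1/p}$. The case $p=\infty$,
the largest spectral norm of a layer, is the geometry of Muon. Finite $p$ allows the
curvature along an orthogonalized update to grow with its rank.

Let $\clip_c(v):=cv/\max\{c,\|v\|_2\}$ and $h(x):=\frac1n\sum_i\clip_c(\nabla f_i(x))$. The
symbols $Z,Z_k$ denote independent standard Gaussian elements of $\mathcal X$.

\begin{algorithm}[h]
\caption{Truncated DP-Muon}\label{alg:main}
\begin{algorithmic}[1]
\Require maximal rank $s\le r$, clipping threshold $c$, noise scale $\nu$, level $\theta$
\State $x\gets0$,\quad $M\gets0$,\quad $t\gets0$
\For{$k=1,\dots,9s$}
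  \State $M\gets M+h(x)+\nu Z_k$,\quad $t\gets t+1$
  \If{$\sv_t(M)\ge\theta\sqrt t$}
    \State $x\gets x-\dfrac{\theta\sqrt t}{2L\psi(t)^2}\,\Orth_t(M)$,\quad
           $M\gets0$,\quad $t\gets0$
  \ElsIf{$t=s$}
    \State \Return $x$
  \EndIf
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

A dataset is a list $(f_1,\dots,f_n)$, and two datasets are adjacent if they differ in one
entry. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on adjacent datasets
satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Throughout,
$0<\varepsilon\le1$ and $0<\delta\le1/(100n)$.

\begin{proposition}[Privacy]\label{prop:privacy}
With $\nu=12c\sqrt{s\ln(1/\delta)}/(n\varepsilon)$, the whole trajectory of
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP.
\end{proposition}

\begin{proof}
The trajectory is a function of at most $9s$ Gaussian releases $h(x)+\nu Z_k$, each of
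sensitivity $2c/n$. Apply fact (F1) of Appendix~\ref{app:prereq}.
\end{proof}

\begin{assumption}\label{ass:smooth}
$f(0)-\inf f\le\Phi_0$, and $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{ass:noise}
One of the following holds for all $x$:
\[
\textup{(V)}\quad\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\sigma^2,
\qquad\qquad
\textup{(G)}\quad\max_i\|\nabla f_i(x)\|_2\le G .
\]
\end{assumption}

Only the average loss has to be smooth, and (V) allows unbounded gradients. The
\emph{minimax error} of a class of datasets is the infimum of those $\alpha$ for which some
$(\varepsilon,\delta)$-DP algorithm returns, on every dataset in the class, a point with
gradient norm at most $\alpha$ with probability at least $0.95$. Tildes hide factors
polynomial in the logarithms of the problem parameters.

\section{Theory: The Optimal Rate in Matrix Geometries}\label{sec:theory}

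All our bounds are expressed through
\[
\xi_s:=\frac{\sqrt{ms}}{n\varepsilon},\qquad
a(s):=\sqrt{L\Phi_0}\,\frac{\psi(s)}{\sqrt s},\qquad
e(s):=\begin{cases}\sigma\sqrt{\xi_s}&\text{under (V)},\\ G\,\xi_s&\text{under (G)}.\end{cases}
\]
The nonincreasing quantity $a(s)$ measures the part of the gradient beyond rank $s$. The
increasing quantity $e(s)$ is the error of privately estimating a gradient of rank $s$.

\subsection{Smoothness makes the gradient compressible}

\begin{lemma}[Spectral decay]\label{lem:decay}
Under Assumption~\ref{ass:smooth}, if $f(x)\le f(0)$, then
$\sv_t(\nabla f(x))\le\sqrt2\,a(t)/\sqrt t$ for all $t\le r$. Consequently,
$\sum_{t>s}\sv_t(\nabla f(x))^2\le2\Lambda\,a(s)^2$.
\end{lemma}

To handle clipping we use the observation of \citet{gaponov} that it mostly rescales the
gradient. The following simple form is enough.

\begin{lemma}[Clipping]\label{lem:clip}
Let \textup{(V)} hold, $c\ge\sigma$, and $g=\nabla f(x)$. Then $h(x)=\lambda g+b$, where
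\[
0<\lambda\le1,\qquad\|b\|_2\le\sigma^2/c,\qquad
\lambda\|g\|_2\ge\tfrac12\min\{c,\|g\|_2\}.
\]
\end{lemma}

\subsection{Convergence and optimality of Truncated DP-Muon}

For a failure probability $\eta\in(0,1)$, let
\[
W:=2\sqrt m+\sqrt{2\ln(81\ell s^2/\eta)},\qquad
\zeta_s:=\frac{48\,W\sqrt{s\ln(1/\delta)}}{n\varepsilon}=\widetilde{\mathcal O}(\xi_s).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:smooth} hold and $1\le s\le r$. Run Algorithm~\ref{alg:main} with
$\nu$ as in Proposition~\ref{prop:privacy}. With probability at least $1-\eta$, its output
$\hat x$ satisfies the following.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt,topsep=2pt]
\item Under \textup{(G)}, with $c=G$ and $\theta=\max\{a(s),G\zeta_s\}$, we have
$\|\nabla f(\hat x)\|_2\le3\sqrt\Lambda\,\theta$.
\item Under \textup{(V)}, if $\zeta_s\le1/(25\sqrt\Lambda)$, then with
$c=\max\{\sigma/\sqrt{\zeta_s},\,7\sqrt\Lambda\,a(s)\}$ and
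$\theta=\max\{a(s),4\sigma\sqrt{\zeta_s}\}$, we have
$\|\nabla f(\hat x)\|_2\le6\sqrt\Lambda\,\theta$.
\end{enumerate}
In both cases $\|\nabla f(\hat x)\|_2=\widetilde{\mathcal O}(\max\{a(s),e(s)\})$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $s\le r$, $ms\ge400$, and $\xi_s\le1$. Fix either case of
Assumption~\ref{ass:noise}, and put $R:=\min\{a(s)/\sqrt\Lambda,\ e(s)/80\}$. For every
$(\varepsilon,\delta)$-DP algorithm there is a dataset of convex losses, each $L$-smooth in
$\|\cdot\|$, that satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:noise} and on which,
with probability greater than $0.05$,
\[
\|\nabla f(\hat x)\|_2\ge\frac R8
\qquad\text{and}\qquad
\|\nabla f(\hat x)\|_\star\ge\frac{R\sqrt s}{C\sqrt\Lambda\,\psi(s)} .
\]
Here $C$ is a universal constant.
\end{theorem}

The first theorem gives the maximum of $a(s)$ and $e(s)$, and the second gives their
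minimum. They agree at the rank where the two curves cross. We call the model
\emph{large} if $a(r)\le e(r)$, and we then let $s_\ast$ be the smallest $s$ with
$a(s)\le e(s)$. Under (G), a model is large exactly when
\begin{equation}\label{eq:large}
n\varepsilon\ \le\ \frac{G}{\sqrt{L\Phi_0}}\cdot\frac{r\sqrt m}{\psi(r)} .
\end{equation}

\begin{corollary}[Minimax rate]\label{cor:rates}
Suppose that the model is large, $s_\ast\ge\max\{2,400/m\}$, and
$\zeta_{s_\ast}\le1/(25\sqrt\Lambda)$ with $\eta=0.05$. Under
Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, the minimax error in the Frobenius norm is
$\widetilde\Theta(a(s_\ast))$, and Algorithm~\ref{alg:main} attains it. For the
Schatten-$p$ norm, $2<p\le\infty$, it equals
\[
\widetilde\Theta\Biggl(\sqrt{L\Phi_0}\,
\Bigl(\frac{G\sqrt m}{\sqrt{L\Phi_0}\,n\varepsilon}\Bigr)^{\frac{p-2}{2p-2}}\Biggr)
\ \text{ under \textup{(G)}},\qquad
\widetilde\Theta\Biggl(\sqrt{L\Phi_0}\,
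\Bigl(\frac{\sigma^2\sqrt m}{L\Phi_0\,n\varepsilon}\Bigr)^{\frac{p-2}{3p-4}}\Biggr)
\ \text{ under \textup{(V)}}.
\]
For the spectral norm the exponents are $1/2$ and $1/3$.
\end{corollary}

The conditions on $s_\ast$ exclude only samples so small that $a(s_\ast)$ is not below the
trivial scale ($\sqrt{L\Phi_0}$, $G$ or $\sigma$) by a polylogarithmic factor. The rates
remain meaningful when $n\varepsilon\ll\sqrt d$, where the noise in a single privatized
gradient is far longer than the gradient itself. Since the hard instances are convex and
individually smooth, neither convexity nor variance reduction can improve the exponents.

We measure the gradient in the Frobenius norm because, for a large model, the dual norm
cannot be made small. Indeed, Theorem~\ref{thm:lower} at $s_\ast$ gives
$\|\nabla f(\hat x)\|_\star=\widetilde\Omega(\sqrt{L\Phi_0})$, while
$\|\nabla f(0)\|_\star\le\sqrt{2L\Phi_0}$. For the spectral norm, the right-hand side
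of~\eqref{eq:large} is of order $G\,\E\|Z\|_\star/\sqrt{L\Phi_0}$. Up to logarithms, this is
the sample size at which the bound of \citet{gaponov} becomes nontrivial. That threshold is
therefore a property of the problem and not of their analysis.

\paragraph{Proof sketch.}
A sum of $t$ noise terms has operator norm at most $\theta\sqrt t/4$. If the test in
Algorithm~\ref{alg:main} succeeds, $\Orth_t(M)$ has inner product at least
$\theta\sqrt t/2$ with the true gradient, which gives~\eqref{eq:key}. Since
$\theta\ge a(s)$, each noisy gradient spent on a step buys a decrease of $\Phi_0/(8s)$, so
at most $8s$ are spent in this way. When the test fails for all $t\le s$ at one point, the
top $s$ singular values of the clipped gradient there are $\mathcal O(\theta/\sqrt t)$, and
Lemma~\ref{lem:decay} bounds the remaining part of the gradient. For the lower bound, we hide
a mean in $s$ columns of the weights. A quadratic on those columns is $L$-smooth with gap at
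most $\Phi_0$ as long as the mean has norm at most $a(s)/\sqrt\Lambda$. Its stationary points
reveal the mean, and a fingerprinting argument shows that no private algorithm estimates the
mean to accuracy much better than $e(s)$. The proofs are in
Appendices~\ref{app:upper}--\ref{app:rates}.

\subsection{The dual norm and large samples}

Theorem~\ref{thm:lower} also applies to models that are not large, by taking $s=r$. For
individually smooth losses it is again tight.

\begin{theorem}\label{thm:dual}
Consider the datasets that satisfy Assumption~\ref{ass:smooth} and \textup{(V)} and in which
every $f_i$ is $L$-smooth in $\|\cdot\|$. Let $d\ge400$, $\xi_r\le1$, and
$\sigma^2\ge L\Phi_0\,\psi(r)/\sqrt r$. The minimax error in the dual norm is
\[
\widetilde\Theta\Biggl(\min\Biggl\{\sqrt{L\Phi_0},\ \
\frac{\sigma\sqrt r}{\psi(r)}\Bigl(\frac{\sqrt d}{n\varepsilon}\Bigr)^{1/2}\Biggr\}\Biggr).
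\]
\end{theorem}

For the spectral norm, the variance condition reads $\sigma^2\ge L\Phi_0/\sqrt r$ and
weakens as the model grows. The upper bound combines full-rank LMO steps with tree-based
variance reduction, a technique taken from \citet{asi}, \citet{arora} and \citet{tran}. Its
point is that, up to logarithms, no individual gradient moves by more than the clipping
threshold during the entire run (Appendix~\ref{app:dual}).

\subsection{Comparison with existing guarantees}

Table~\ref{tab:comparison} lists the rates for the spectral norm. The two entries for
\citet{gaponov} are their privacy term with inactive clipping, and the balance of that term
with their clipping floor $\sqrt r\,\sigma^2/c$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Work}&\textbf{Assumption}&\textbf{Gradient norm}&\textbf{Rate}&\textbf{Shown optimal}\\
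\midrule
\citet{arora}&(G), each $f_i$ smooth&Frobenius&$(\sqrt{mr}/n\varepsilon)^{2/3}$&no\\
\citet{lowy}&same, bounded diameter&Frobenius&$(mr)^{2/3}/n\varepsilon$&no\\
\citet{gaponov}&(G)&nuclear&$\sqrt r\,(\sqrt m/n\varepsilon)^{1/2}$&no\\
\citet{gaponov}&(V)&nuclear&$\sqrt r\,(\sqrt m/n\varepsilon)^{1/3}$&no\\
\midrule
Corollary~\ref{cor:rates}&(G), large model&Frobenius&$(\sqrt m/n\varepsilon)^{1/2}$&yes\\
Corollary~\ref{cor:rates}&(V), large model&Frobenius&$(\sqrt m/n\varepsilon)^{1/3}$&yes\\
Theorem~\ref{thm:dual}&(V), each $f_i$ smooth&nuclear&$\sqrt r\,(\sqrt{mr}/n\varepsilon)^{1/2}$&yes\\
\bottomrule
\end{tabular}
\caption{Private stationarity under spectral smoothness, with $d=mr$ parameters. We set
$L$, $\Phi_0$, $G$ and $\sigma$ to one, suppress logarithms, and cap all rates at one.}
\label{tab:comparison}
\end{table}

\section{What Changes Relative to DP-SGD}\label{sec:sgd}

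Assume (G) and let $c=G$. Full-batch DP-SGD starts at $x_0=0$ and iterates
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\gamma_k\bigl(\nabla f(x_k)+\nu Z_k\bigr),\qquad k=0,\dots,K-1,
\end{equation}
where (F1) calibrates the noise to $\nu=4G\sqrt{K\ln(1/\delta)}/(n\varepsilon)$.

\begin{proposition}\label{prop:sgd}
Let $\|\cdot\|$ be the spectral norm and let Assumption~\ref{ass:smooth} and \textup{(G)}
hold. With $K=s$ and $\gamma_k=1/(2L)$, a uniformly random iterate among
$x_0,\dots,x_{K-1}$ satisfies
$\E\|\nabla f(\hat x)\|_2^2=\widetilde{\mathcal O}(a(s)^2+e(s)^2)$.
\end{proposition}

Together with Corollary~\ref{cor:rates}, this shows that for large models under spectral
smoothness and (G), no private optimizer improves on DP-SGD by more than logarithms in the
worst case. The picture changes when the curvature grows with the rank.

\begin{theorem}\label{thm:sgd}
Let $\|\cdot\|$ be the Schatten-$p$ norm with $p>2$, let $d\ge2$, and let
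$0<\alpha\le\min\{G/4,\sqrt{L\Phi_0/8}\}$. There is a dataset of convex losses satisfying
Assumption~\ref{ass:smooth} and \textup{(G)} with the following property. If
\[
n\varepsilon<\frac{G\sqrt{d-1}}{4\alpha}\,
\min\Bigl\{1,\ \frac{L\Phi_0}{16\,\alpha^2\,r^{1-2/p}}\Bigr\},
\]
then for every $K$, every fixed schedule $\gamma_k\in[0,2/L]$, every
$\nu\ge G\sqrt K/(n\varepsilon)$, and every $k\le K$, the iterate of~\eqref{eq:sgd}
satisfies $\|\nabla f(x_k)\|_2>\alpha$ with probability at least $1/2$.
\end{theorem}

Fix the accuracy and the width, and take $2<p<4$. Then DP-SGD needs
$\Omega(r^{2/p-1/2})$ examples, while Algorithm~\ref{alg:main} needs $\mathrm{polylog}(r)$.
DP-SGD accumulates noise in all $r$ singular directions, and truncation discards it.

\section{Related Work}

\paragraph{Private stationary points.}
The Euclidean rate $(\sqrt d/n\varepsilon)^{2/3}$ is due to \citet{arora} and \citet{tran}.
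\citet{lowy} improve it in low dimension and obtain optimal rates for quasar-convex and
Kurdyka--{\L}ojasiewicz losses. Those conditions restrict the nonconvexity, whereas ours
concerns only the norm in which the loss is smooth.

\paragraph{Dimension-independent bounds.}
DP-SGD avoids the ambient dimension when the gradients decay along fixed directions
\citep{li} or when the Hessian has small trace \citep{ma,zhang}.
Proposition~\ref{prop:sgd} is an instance of the trace argument; what is new is its
optimality. \citet{ghazi} assume sparse per-example gradients. We assume no such structure,
since compressibility follows from smoothness. \citet{wang} use the operator norm of the
privacy noise to transfer hyperparameters across widths.

\paragraph{Techniques.}
Thresholding at the noise level is classical in estimation \citep{donoho,chatterjee}, and
low-rank orthonormalized updates appear in Dion \citep{ahn}. Our lower bound uses the
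reduction from mean estimation through a Huber loss \citep{arora}, the fingerprinting lemma
\citep{bsu}, and padding with uninformative examples \citep{bst,ksu}.

\section{Conclusion and Limitations}

For large models in matrix geometries, private nonconvex training is, up to logarithms, as
hard as privately estimating one low-rank gradient. A Muon step whose rank equals the number
of accumulated gradients attains this limit.

Our results concern the empirical loss, and the algorithms use full batches, exact singular
value decompositions, and known problem constants. Theorem~\ref{thm:sgd} separates the
truncated spectral step from plain DP-SGD. It does not cover weight decay or momentum, and it
does not show that orthogonalization without truncation is enough. For models that are not
large, our bounds are tight only under the hypotheses of Theorem~\ref{thm:dual}. In
particular, they do not determine the optimal exponent for Lipschitz losses in Euclidean
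geometry.

\begin{thebibliography}{99}\small
\bibitem[Ahn et al.(2025)]{ahn} K.~Ahn et al. Dion: Distributed orthonormalized updates. Preprint, 2025.
\bibitem[Arora et al.(2023)]{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem[Asi et al.(2021)]{asi} H.~Asi, V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem[Bassily et al.(2014)]{bst} R.~Bassily, A.~Smith, A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem[Bhusal et al.(2026)]{bhusal} B.~Bhusal, M.~Vu, B.~Southworth, G.~Zollicoffer, R.~Chadha, M.~Bhattarai. Inner momentum for differentially private Muon. arXiv:2610.02738.
\bibitem[Bun and Steinke(2016)]{bs} M.~Bun, T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
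\bibitem[Bun et al.(2017)]{bsu} M.~Bun, T.~Steinke, J.~Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.
\bibitem[Chatterjee(2015)]{chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding. Annals of Statistics, 2015.
\bibitem[Donoho and Johnstone(1994)]{donoho} D.~Donoho, I.~Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. Probability Theory and Related Fields, 1994.
\bibitem[Gaponov et al.(2026)]{gaponov} A.~Gaponov, G.~Malinovsky, E.~Shulgin, P.~Richt\'arik. How does Muon work in private deep learning? Scalable differentially private training via orthogonalization. arXiv:2610.24736.
\bibitem[Ghazi et al.(2024)]{ghazi} B.~Ghazi, C.~Guzm\'an, P.~Kamath, R.~Kumar, P.~Manurangsi. Differentially private optimization with sparse gradients. NeurIPS, 2024.
\bibitem[Jordan et al.(2024)]{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
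\bibitem[Kamath et al.(2020)]{ksu} G.~Kamath, V.~Singhal, J.~Ullman. Private mean estimation of heavy-tailed distributions. COLT, 2020.
\bibitem[Kim and Fan(2026)]{kim} J.~Kim, C.~Fan. DP-Muon: Differentially private optimization via matrix-orthogonalized momentum. arXiv:2605.12994.
\bibitem[Li et al.(2022)]{li} X.~Li et al. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022.
\bibitem[Lowy et al.(2024)]{lowy} A.~Lowy, J.~Ullman, S.~Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. ICML, 2024.
\bibitem[Ma et al.(2022)]{ma} Y.-A.~Ma, T.~Marinov, T.~Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. Preprint, 2022.
\bibitem[Pethick et al.(2025)]{pethick} T.~Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
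\bibitem[Shanmugam et al.(2026)]{shanmugam} S.~Shanmugam, N.~Barnes, K.~Taylor. Spectral gradient orthogonalization improves differentially private training at scale. arXiv:2608.17415.
\bibitem[Tran and Cutkosky(2022)]{tran} H.~Tran, A.~Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et al.(2026)]{wang} T.~Wang, Z.~Bu, L.~Zhang. Towards hyperparameter transfer for differentially private optimization. arXiv:2610.22976.
\bibitem[Zhang et al.(2024)]{zhang} L.~Zhang, B.~Li, K.~Thekumparampil, S.~Oh, N.~He. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.
\end{thebibliography}

\appendix

\section{Prerequisites}\label{app:prereq}

We use three standard facts.
\begin{itemize}[leftmargin=2.6em,itemsep=1pt]
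\item[(F1)] Suppose that adaptively chosen vectors with fixed sensitivity bounds
$\Delta_1,\Delta_2,\dots$ are released with independent $\mathcal N(0,\nu^2I)$ noise. The
releases are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP with
$\rho=\sum_k\Delta_k^2/(2\nu^2)$ \citep{bs}. In our range of $\varepsilon$ and $\delta$, they
are therefore $(\varepsilon,\delta)$-DP if
$\nu\ge2\varepsilon^{-1}(\ln(1/\delta)\sum_k\Delta_k^2)^{1/2}$.
\item[(F2)] The operator norm of a standard Gaussian $m\times m'$ matrix, $m'\le m$, exceeds
$2\sqrt m+u$ with probability at most $e^{-u^2/2}$. Likewise,
$\mathbb P(\|Z\|_2>\sqrt d+u)\le e^{-u^2/2}$. If the entries are independent, centered and
bounded by one, the operator norm exceeds $C_0(\sqrt m+u)$ with probability at most
$2e^{-u^2}$, for a universal $C_0$ \citep{vershynin}.
\item[(F3)] Weyl's inequality states that $|\sv_t(x)-\sv_t(y)|\le\|x-y\|_\op$. The quantity
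$\|x\|_{(s)}:=(\sum_{t\le s}\sv_t(x)^2)^{1/2}$ is a norm. The norm $\|\cdot\|$ is monotone in
the singular values.
\end{itemize}

Assumption~\ref{ass:smooth} gives the descent inequality and, after minimizing its
right-hand side over $y$, a bound on the gradient:
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,
\qquad
\|\nabla f(x)\|_\star^2\le2L\,(f(x)-\inf f).
\end{equation}

\begin{lemma}[Norm comparison]\label{lem:norms}
Let $P$ keep $s$ of the $r$ columns of an element of $\mathcal X$ and set the others to
zero. Let $\rho(s):=\sqrt{\Lambda s}/\psi(s)$. For all $x,v\in\mathcal X$,
\[
\sv_t(v)\le\frac{\psi(t)}t\|v\|_\star,\qquad
\|v\|_2\le\sqrt\Lambda\,\|v\|_\star,\qquad
\|Px\|_2\le\rho(s)\|x\|,\qquad
\|Pv\|_\star\le\rho(s)\|v\|_2 .
\]
\end{lemma}

\begin{proof}
We have $t\,\sv_t(v)\le\langle v,\Orth_t(v)\rangle\le\psi(t)\|v\|_\star$. The second claim
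follows from $\psi(t)\le\sqrt t$ and $\sum_{t\le r}1/t\le\Lambda$. The matrix $Px$ has rank
at most $s$, and $\sv_t(Px)\le\sv_t(x)\le\|x\|/\psi(t)$ by monotonicity. For $t\le s$ we
have $\psi(t)^{-2}\le s/(t\psi(s)^2)$, and summing gives the third claim. The fourth is its
dual.
\end{proof}

\section{Convergence of Truncated DP-Muon}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
By~\eqref{eq:descent}, $\|\nabla f(x)\|_\star\le\sqrt{2L\Phi_0}$, so the first bound follows
from Lemma~\ref{lem:norms}. For the second, use $a(t)\le a(s)$ for $t>s$ and
$\sum_{t\le r}1/t\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $v_i=\nabla f_i(x)-g$, so that $\sum_iv_i=0$. The function
$w(v)=c/\max\{c,\|v\|_2\}$ takes values in $(0,1]$ and is $(1/c)$-Lipschitz. Then
$h(x)=\lambda g+b$ with
\[
\lambda=\frac1n\sum_iw(g+v_i),\qquad b=\frac1n\sum_i\bigl(w(g+v_i)-w(g)\bigr)v_i ,
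\]
and hence $\|b\|_2\le\sigma^2/c$. By Jensen's inequality and $\sigma\le c$,
\[
\lambda\ge\frac1n\sum_i\frac{c}{\max\{c,\|g\|_2\}+\|v_i\|_2}
\ge\frac{c}{\max\{c,\|g\|_2\}+\sigma}\ge\frac{c}{2\max\{c,\|g\|_2\}} .
\]
Multiplying by $\|g\|_2$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Parameters.} We first check that, at every point $x$ and with $g=\nabla f(x)$,
\begin{equation}\label{eq:params}
\nu W\le\theta/4,\qquad h(x)=\lambda g+b,\qquad0<\lambda\le1,\qquad\|b\|_2\le\theta/4 .
\end{equation}
Note that $4\nu W=\zeta_sc$. Under (G), clipping is inactive, so $\lambda=1$, $b=0$, and
$\zeta_sc\le\theta$. Under (V), we have $c\ge\sigma$, and Lemma~\ref{lem:clip} gives
$\|b\|_2\le\sigma\sqrt{\zeta_s}\le\theta/4$. Moreover,
$\zeta_sc\le\max\{\sigma\sqrt{\zeta_s},\frac7{25}a(s)\}\le\theta$.

\emph{Noise.} Apply (F2) with a union bound over the $\ell$ layers and the at most $81s^2$
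intervals of $\{1,\dots,9s\}$. With probability at least $1-\eta$, every sum of $t$
consecutive $Z_k$ has operator norm at most $W\sqrt t$. We work on this event. The point $x$
does not change between resets, so whenever the test is performed,
\begin{equation}\label{eq:M}
M=t\,h(x)+E,\qquad\|E\|_\op\le\theta\sqrt t/4 .
\end{equation}

\emph{Descent.} Suppose that the test succeeds, and let $Q=\Orth_t(M)$. Then
$\langle M,Q\rangle\ge t\cdot\theta\sqrt t$, while $\langle E,Q\rangle\le t\|E\|_\op$.
By~\eqref{eq:M}, $\langle h(x),Q\rangle\ge\frac34\theta\sqrt t$. Since
$\|Q\|_2=\sqrt t$, \eqref{eq:params} gives
$\lambda\langle g,Q\rangle\ge\frac12\theta\sqrt t$, and so
$\langle g,Q\rangle\ge\frac12\theta\sqrt t$. With $\gamma=\theta\sqrt t/(2L\psi(t)^2)$,
inequality~\eqref{eq:descent} yields
\[
f(x)-f(x-\gamma Q)\ \ge\ \frac{\gamma\theta\sqrt t}2-\frac{L\gamma^2\psi(t)^2}2
=\frac{\theta^2t}{8L\psi(t)^2}\ \ge\ \frac{a(s)^2\,t}{8L\psi(s)^2}=\frac{\Phi_0\,t}{8s}.
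\]

\emph{Termination.} The total decrease is at most $\Phi_0$, so the values of $t$ at the
successful tests add up to at most $8s$. Suppose that the loop ended without returning. Then
the final counter would be less than $s$, and fewer than $9s$ iterations would have taken
place, which is impossible. So the algorithm returns a point $\hat x$ with
$f(\hat x)\le f(0)$ at which the test failed for every $t=1,\dots,s$.

\emph{Accuracy.} By~\eqref{eq:M} and Weyl's inequality,
$\sv_t(h(\hat x))\le\frac54\theta/\sqrt t$ for all $t\le s$. Hence
$\|h(\hat x)\|_{(s)}\le\frac54\theta\sqrt\Lambda$. Let $g=\nabla f(\hat x)$. By
Lemma~\ref{lem:decay} and~\eqref{eq:params},
\[
\lambda\|g\|_2\le\|\lambda g\|_{(s)}+\sqrt{2\Lambda}\,a(s)
\le\tfrac54\theta\sqrt\Lambda+\tfrac14\theta+\sqrt{2\Lambda}\,\theta\le3\sqrt\Lambda\,\theta .
\]
This proves (i). Under (V), Lemma~\ref{lem:clip} gives
$\min\{c,\|g\|_2\}\le6\sqrt\Lambda\,\theta$. Now $6\sqrt\Lambda\,a(s)<c$, and
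$24\sqrt\Lambda\,\sigma\sqrt{\zeta_s}\le\frac{24}{25}\sigma/\sqrt{\zeta_s}<c$. Thus
$6\sqrt\Lambda\,\theta<c$, and the minimum must be $\|g\|_2$. This proves (ii).
\end{proof}

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Let $P$ keep the first $s$ columns. Identify its range with
$\mathbb R^D$, where $D=ms\ge400$. Put $\mu=L/\rho(s)^2$ and
\[
\phi(x):=\max_{v=Pv,\ \|v\|_2\le R}\Bigl\{\langle v,x\rangle-\frac{\|v\|_2^2}{2\mu}\Bigr\},
\qquad\text{so that}\qquad\nabla\phi(x)=\clip_R(\mu Px).
\]
Let $n_0=\lfloor\sqrt D/(20\varepsilon)\rfloor\ge1$. Then
$\xi_s/40\le n_0/n\le\xi_s/20<1$. Let $A=Rn/n_0\le40R/\xi_s$. Given
$y_1,\dots,y_{n_0}\in\{\pm1\}^D$ with average $\bar y$, define
\[
f_i(x)=\phi(x)-\frac A{\sqrt D}\langle y_i,x\rangle\quad(i\le n_0),
\qquad f_i=\phi\quad(i>n_0).
\]
Then $f(x)=\phi(x)-\langle\bar z,x\rangle$, where $\bar z=R\bar y/\sqrt D$ has norm at most
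$R$.

\emph{The assumptions hold.} Each $f_i$ is convex. Clipping is nonexpansive, so
Lemma~\ref{lem:norms} gives
\[
\|\nabla f_i(x)-\nabla f_i(x')\|_\star\le\rho(s)\,\mu\,\|P(x-x')\|_2\le L\|x-x'\| .
\]
We have $f(0)=0$. Taking $v=\bar z$ in the definition of $\phi$ gives
$f\ge-R^2/(2\mu)\ge-\Phi_0/2$, since $R\le a(s)/\sqrt\Lambda$. In case (G), we have
$R\le G\xi_s/80$, so $\|\nabla f_i\|_2\le R+A\le G$. In case (V), the variance is at most
$A^2n_0/n=R^2n/n_0\le40R^2/\xi_s\le\sigma^2$.

\emph{Reduction.} Draw $\vartheta$ uniformly from $[-1,1]^D$. Given $\vartheta$, draw all
coordinates of all $y_i$ independently with $\E y_i=\vartheta$. From the output $\hat x$,
form $u=\sqrt D\,\nabla\phi(\hat x)/R$. This is an $(\varepsilon,\delta)$-DP function of
$(y_1,\dots,y_{n_0})$, and
\begin{equation}\label{eq:reduction}
\|u\|_2\le\sqrt D,\qquad\nabla f(\hat x)=\frac R{\sqrt D}\,(u-\bar y).
\end{equation}

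\emph{Fingerprinting identity.} Let $T_i=\langle u,y_i-\vartheta\rangle$. The function
$U_j(\vartheta)=\E[u_j\mid\vartheta]$ is a polynomial. Differentiating the likelihood
$\prod_{i,j}(1+y_{ij}\vartheta_j)/2$ gives
\[
(1-\vartheta_j^2)\,\partial_jU_j(\vartheta)
=\E\Bigl[u_j\sum_i(y_{ij}-\vartheta_j)\Bigm|\vartheta\Bigr].
\]
Integrating by parts in $\vartheta_j$ and summing over $j$, we obtain
$\sum_i\E T_i=2\,\E\langle u,\vartheta\rangle$.

\emph{Privacy bounds the scores.} Let $u'$ be computed after replacing $y_i$ by a
conditionally independent copy, and let $T'=\langle u',y_i-\vartheta\rangle$. Then $\E T'=0$
and $\E T'^2\le D$. The positive and negative parts therefore satisfy
$\E T'_+=\E T'_-\le\sqrt D/2$. Both $|T_i|$ and $|T'|$ are at most $2D$. Condition on
$\vartheta$ and on the two datasets, and integrate the DP inequality over level sets. This
gives
\[
\E(T_i)_+\le e^\varepsilon\,\E T'_++2D\delta,\qquad
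\E(T_i)_-\ge e^{-\varepsilon}\,\E T'_--2D\delta .
\]
Hence $\E T_i\le\sinh(\varepsilon)\sqrt D+4D\delta\le1.2\,\varepsilon\sqrt D+4D\delta$.
Since $n_0\le\sqrt D/(20\varepsilon)$ and $n_0\delta\le1/100$, we get
$\sum_i\E T_i\le D/10$. Thus $\E\langle u,\vartheta\rangle\le D/20$.

\emph{Conclusion.} Let $X=\langle\bar y-u,\vartheta\rangle$. Then
$\E X\ge D/3-D/20\ge D/4$ and $X\le2D$, so $\mathbb P(X\ge D/8)\ge1/15$. By (F2) and a union
bound over the layers, $\|\vartheta\|_\op\le C_1\sqrt{m\Lambda}$ with probability at least
$0.99$, for a universal $C_1$. As $\vartheta$ has rank at most $s$, this implies
$\|\vartheta\|\le C_1\psi(s)\sqrt{m\Lambda}$. Both events hold with probability at least
$1/15-1/100>0.05$, and then~\eqref{eq:reduction} gives
\[
\|\nabla f(\hat x)\|_2\ge\frac{RX}{\sqrt D\,\|\vartheta\|_2}\ge\frac R8,
\qquad
\|\nabla f(\hat x)\|_\star\ge\frac{RX}{\sqrt D\,\|\vartheta\|}
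\ge\frac{R\sqrt s}{8C_1\sqrt\Lambda\,\psi(s)} .
\]
By averaging, there is a fixed choice of $y_1,\dots,y_{n_0}$ for which these two bounds on
the gradient hold with probability greater than $0.05$.
\end{proof}

\section{Rates}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $\xi_{s_\ast}\le\zeta_{s_\ast}\le1$ and $a(s_\ast)\le e(s_\ast)$,
Theorem~\ref{thm:lower} shows that the minimax error is at least
$a(s_\ast)/(640\sqrt\Lambda)$. For the upper bound, $s_\ast\ge2$, the minimality of $s_\ast$
and the monotonicity of $\psi$ give
\[
e(s_\ast)\le\sqrt2\,e(s_\ast-1)<\sqrt2\,a(s_\ast-1)\le2\,a(s_\ast).
\]
So Theorem~\ref{thm:upper} with $s=s_\ast$ gives the error
$\widetilde{\mathcal O}(a(s_\ast))$.

For the Schatten-$p$ norm, $a(s)=\sqrt{L\Phi_0}\,s^{-\kappa}$ with
$\kappa=\frac12-\frac1p$. The relation $a(s_\ast)\asymp e(s_\ast)$ becomes
\[
s_\ast^{\kappa+1/2}\asymp\frac{\sqrt{L\Phi_0}}{G\xi_1}\quad\text{under (G)},
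\qquad
s_\ast^{2\kappa+1/2}\asymp\frac{L\Phi_0}{\sigma^2\xi_1}\quad\text{under (V)}.
\]
The stated rates follow from $\frac{\kappa}{\kappa+1/2}=\frac{p-2}{2p-2}$ and
$\frac{\kappa}{2\kappa+1/2}=\frac{p-2}{3p-4}$.
\end{proof}

\section{The Dual-Norm Rate}\label{app:dual}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
The lower bound is the dual-norm part of Theorem~\ref{thm:lower} with $s=r$. The point $0$
has error at most $\sqrt{2L\Phi_0}$ by~\eqref{eq:descent}. It remains to reach a given
error $\beta\le\sqrt{2L\Phi_0}$.

\emph{Algorithm.} Let $\rho_1=\rho(r)$ and $\rho_2=\sqrt\Lambda$. By
Lemma~\ref{lem:norms}, $\|v\|_\star\le\rho_1\|v\|_2$ and $\|v\|_2\le\rho_2\|v\|_\star$. Set
\[
\gamma=\frac\beta{2L},\qquad
K=2^J\in\Bigl(\frac{8L\Phi_0}{\beta^2},\frac{16L\Phi_0}{\beta^2}\Bigr],\qquad
c=\frac{4\rho_1\sigma^2+8\rho_2L\Phi_0}{\beta},\qquad
\nu=\frac{5c\sqrt{\ln(1/\delta)}}{n\varepsilon}.
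\]
For $1\le k<K$, let $k^-$ be $k$ with its lowest nonzero binary digit removed, and let
$c_k=\rho_2L\gamma(k-k^-)$. Start from $x_0=0$ and $\hat g_0=h(0)+\nu Z_0$, and put
\[
\hat g_k=\hat g_{k^-}
+\frac1n\sum_i\clip_{c_k}\bigl(\nabla f_i(x_k)-\nabla f_i(x_{k^-})\bigr)+\nu Z_k .
\]
For $k=0,\dots,K-1$, return $x_k$ if $\|\hat g_k\|_\star\le3\beta/4$. Otherwise let
$x_{k+1}=x_k+\gamma v_k$, where $v_k$ minimizes $\langle\hat g_k,v\rangle$ over
$\|v\|\le1$. If no test succeeds, return $0$.

\emph{Privacy.} Since $\rho_2L\gamma K\le c$,
\[
\sum_{k=1}^{K-1}c_k^2=(\rho_2L\gamma)^2\sum_{j<J}2^{J-j-1}4^j
\le\tfrac12(\rho_2L\gamma K)^2\le\tfrac12c^2 .
\]
The squared sensitivities therefore add up to at most $6c^2/n^2$, and (F1) applies.

\emph{Estimation error.} Each $f_i$ is smooth and $\|x_k-x_{k^-}\|\le\gamma(k-k^-)$, so the
differences are never clipped. They telescope, and $\hat g_k-\nabla f(x_k)$ equals
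$h(0)-\nabla f(0)$ plus a fixed sum of at most $J+1$ noise terms. We have
$\|\nabla f(0)\|_2\le\rho_2\sqrt{2L\Phi_0}\le c/2$. Using $(u-c/2)_+\le u^2/(2c)$,
\[
\|h(0)-\nabla f(0)\|_2
\le\frac1n\sum_i\bigl(\|\nabla f_i(0)-\nabla f(0)\|_2-c/2\bigr)_+
\le\frac{\sigma^2}{2c}\le\frac\beta{8\rho_1}.
\]
By (F2), with probability at least $0.95$ all $K$ noise sums have Frobenius norm at most
$\nu\sqrt{J+1}\,(\sqrt d+\sqrt{2\ln(20K)})$. This is at most $\beta/(8\rho_1)$ provided that
\begin{equation}\label{eq:dualcond}
\beta^2\ge\frac{40\rho_1(4\rho_1\sigma^2+8\rho_2L\Phi_0)}{n\varepsilon}\,
\sqrt{(J+1)\ln(1/\delta)}\,\bigl(\sqrt d+\sqrt{2\ln(20K)}\bigr).
\end{equation}
In that case $\|\hat g_k-\nabla f(x_k)\|_\star\le\beta/4$ for every $k$ that is reached.

\emph{Accuracy.} A point that passes the test has error at most $\beta$. If the test fails,
then $\langle\nabla f(x_k),v_k\rangle\le-\beta/2$, and $f$ decreases by at least
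$\beta^2/(8L)$ by~\eqref{eq:descent}. Since $K\beta^2/(8L)>\Phi_0$, some test succeeds.
Finally, the variance condition gives $L\Phi_0\le\rho_1\sigma^2$. So either
\eqref{eq:dualcond} holds for some $\beta\le\sqrt{2L\Phi_0}$ of order
$\widetilde{\mathcal O}(\sigma\sqrt{r\xi_r}/\psi(r))$, or the point $0$ already has error of
this order.
\end{proof}

\section{Bounds for DP-SGD}\label{app:sgd}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Write $g_k=\nabla f(x_k)$ and $\gamma=1/(2L)$. By~\eqref{eq:descent} and
$\|g_k\|_\op\le\|g_k\|_2$,
\[
\E f(x_{k+1})\le\E f(x_k)-\gamma\,\E\|g_k\|_2^2
+L\gamma^2\bigl(\E\|g_k\|_2^2+\nu^2\,\E\|Z\|_\op^2\bigr).
\]
Summing over $k$ gives
$\frac1K\sum_{k<K}\E\|g_k\|_2^2\le4L\Phi_0/K+\nu^2\,\E\|Z\|_\op^2$. With $K=s$, the first
term is $4a(s)^2$. By (F2), $\E\|Z\|_\op^2=\mathcal O(m+\ln\ell)$, so the second is
$\widetilde{\mathcal O}(e(s)^2)$.
\end{proof}

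\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
\emph{The instance.} Write $x=(u,w)$, where $u$ is one entry and $w$ collects the other
$d-1$ entries. Let $u^\ast=\Phi_0/(2\alpha)$ and $\mu=L/(2r^{1-2/p})$. Let every $f_i$ be
the convex function $f$ with
\[
\partial_uf=\clip_{2\alpha}\bigl(\tfrac L2(u-u^\ast)\bigr),\qquad
\nabla_wf=\clip_{2\alpha}(\mu w).
\]
Its gradient has norm at most $2\sqrt2\,\alpha\le G$, and its gap is at most
$2\alpha u^\ast=\Phi_0$. The first part is $(L/2)$-smooth. So is the second, because
$\|x\|_2\le r^{1/2-1/p}\|x\|$ and $\|v\|_\star\le r^{1/2-1/p}\|v\|_2$. Fix $k$, and let
$S=\sum_{j<k}\gamma_j$.

\emph{Case $S<\Phi_0/(8\alpha^2)$.} We have $u_k\le2\alpha S+N$ for a centered Gaussian $N$.
With probability at least $1/2$, therefore, $u_k<u^\ast/2$. Since
$Lu^\ast/4\ge\alpha$, this implies $|\partial_uf(x_k)|>\alpha$.

\emph{Case $S\ge\Phi_0/(8\alpha^2)$.} The second block evolves as
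$w_{j+1}=(1-\gamma_j\mu\lambda_j)w_j-\gamma_j\nu Z_j'$. Here $\lambda_j\in(0,1]$ is the
clipping factor, $\gamma_j\mu\le1$, and $Z_j'$ is standard Gaussian in $\mathbb R^{d-1}$.
Let $w_j'$ follow the same recursion with $\lambda_j=1$. The law of $\|v+\tau Z_j'\|_2$
depends on $v$ only through $\|v\|_2$ and is stochastically increasing in it. By induction,
$\|w_k\|_2$ stochastically dominates $\|w_k'\|_2$.

The vector $w_k'$ is centered Gaussian with covariance $\nu^2(\sum_{j<k}\omega_j^2)I$, where
$\omega_j=\gamma_j\prod_{j<i<k}(1-\gamma_i\mu)$. The weights telescope:
\[
\mu\sum_{j<k}\omega_j=1-\prod_{j<k}(1-\gamma_j\mu)\ge1-e^{-\mu S}\ge\tfrac12\min\{1,\mu S\}.
\]
By the Cauchy--Schwarz inequality,
$\nu^2\sum_j\omega_j^2\ge(G/n\varepsilon)^2(\sum_j\omega_j)^2$. The median of a
$\chi^2_{d-1}$ variable is at least $(d-1)/4$. Hence, with probability at least $1/2$,
\[
\mu\|w_k\|_2\ge\frac{G\sqrt{d-1}}{4n\varepsilon}\,
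\min\Bigl\{1,\frac{L\Phi_0}{16\,\alpha^2\,r^{1-2/p}}\Bigr\}>\alpha ,
\]
and then $\|\nabla_wf(x_k)\|_2=\min\{2\alpha,\mu\|w_k\|_2\}>\alpha$.
\end{proof}

\end{document}
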